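\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\W}{\mathcal{W}_{2}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\PP}{\mathbf{P}}

\begin{document}

\begin{center}
{\bf\Large A Short Proof of Convergence for\\[3pt] Regime-Switching Langevin Monte Carlo Algorithms}

\bigskip
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Regime-switching Langevin Monte Carlo (RS-LMC) is the Langevin algorithm with a stepsize driven by a finite Markov chain. Wang, Wang and Zhu introduced it and stated a non-asymptotic 2-Wasserstein error bound. We give a self-contained proof of about one page, which uses neither stochastic calculus nor eigenvalue perturbation and yields a smaller bias under fewer stepsize conditions. Two constants in the original statement have to be corrected, as we show by counterexamples, and we identify explicit cases in which it holds verbatim. The method also covers the two kinetic versions of the algorithm. For the version with switching friction, the second-order bias stated earlier is false, and we prove a first-order bound.
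\end{abstract}

\section{Introduction}

Bayesian computation often requires samples from a density
\begin{equation}
\pi(x)\propto e^{-f(x)},\qquad x\in\mathbb{R}^{d}.
\end{equation}
Langevin Monte Carlo (LMC) produces approximate samples by adding Gaussian noise to gradient descent. For $m$-strongly convex and $M$-smooth $f$, its Wasserstein error was bounded in \cite{DM19,DK19} by coupling it with the Langevin diffusion. Kinetic Langevin Monte Carlo (KLMC) was treated similarly in \cite{CCBJ18,DRD20}.

Wang, Wang and Zhu \cite{WWZ25} multiply the stepsize $\eta$ by a Markov chain with generator $\Q$ and states $\bar\beta_{1},\ldots,\bar\beta_{N}$. Their main result for this algorithm, RS-LMC, is the following bound on the law $\nu_{K}$ of the $K$-th iterate \cite[Theorem~6]{WWZ25}:
\begin{equation}\label{eq:printed}
\W(\nu_{K},\pi)\le\Big(1-\frac{\alpha\eta}{2}\Big)^{K/2}\W(\nu_{0},\pi)+\sqrt{\frac{2C\eta}{\alpha}},
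\qquad
C:=2\bigg(\frac{1.65M\sqrt{d}\,\beta_{\max}^{3/2}}{m\beta_{\min}}\bigg)^{2}.
\end{equation}
Here $-\alpha$ is the largest real part of an eigenvalue of $\Q-m\Lambda$, with $\Lambda:=\mathrm{diag}(\bar\beta_{i})$, and it is assumed that
\begin{equation}\label{eq:printed:step}
\eta\le\min\left(\frac{2}{\beta_{\max}(m+M)},\ \frac{1}{m\beta_{\max}},\ \frac{-1}{2\min_{i}\operatorname{Re}\lambda_{i}(\Q-m\Lambda)}\right).
\end{equation}
Their proof conditions on the regimes and imports a one-step estimate from \cite{DK19}, which rests on the stationary Langevin diffusion and a moment bound for $\nabla f$. To average over the regimes, it expands a tilted transition matrix to second order in $\eta$, perturbs each of its complex eigenvalues, and absorbs the remainder through a further restriction on $\eta$. We know of no other treatment of this theorem.

We keep the conditioning and replace both of the other steps. The contributions are as follows.
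\begin{itemize}
\item We prove the error bound for RS-LMC (Theorem~\ref{thm:main}) from two observations. One LMC step is the second-order Taylor polynomial of a Hamiltonian trajectory, so its error is a Taylor remainder (Proposition~\ref{prop:lmc}). The transition matrix of the regimes is exactly $I+\eta\Q$, so one eigenvector of $\Q-m\Lambda$ and the inequality $1+x\le e^{x}$ suffice for the averaging (Lemma~\ref{lem:chain}).
\item We determine how \eqref{eq:printed} must be read. As printed, it is false for some parameters (Section~\ref{sec:examples}). Its first term needs a prefactor that depends on the chain, and the factor $1/\alpha$ in its second term cannot stay when $\alpha$ is large. Theorem~\ref{thm:main} makes these two corrections and is otherwise stronger than \eqref{eq:printed}. Under a normalization that excludes no algorithm, it gives \eqref{eq:printed} verbatim for all $K$ beyond an explicit threshold, and for all $K$ if the chain is reversible and stationary.
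\item We treat KLMC with switching stepsize and KLMC with switching friction by a single estimate (Proposition~\ref{prop:klmc}). This gives corrected forms of \cite[Theorems~12 and~17]{WWZ25}.
\end{itemize}

Most of the ingredients have a history. That LMC is Hamiltonian Monte Carlo with one leapfrog step is classical \cite{Nea11}, and unadjusted Hamiltonian schemes are compared with the exact flow in, e.g., \cite{GLMM22,DE24}. Combining contraction of the algorithm with a local error computed at stationarity is the approach of \cite{DK19,SZ21}. The Perron eigenvector of a tilted generator is a standard tool for switching diffusions \cite{BGM10}. Bao, Shao and Yuan \cite{BSY16} use it as a weight for their Euler schemes, and also single out reversible chains. For constant friction, the norm in our kinetic proof is that of \cite{DRD20}, and contraction of the KLMC step is studied in \cite{SZ21,LPW23,KGPD25}. We do not aim at the best bias for LMC: sharper bounds for stepsizes at most $1/M$ are obtained by longer arguments in \cite{DMM19,DK26,PW26}.

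Section~\ref{sec:lmc} concerns RS-LMC and Section~\ref{sec:klmc} the kinetic algorithms. Section~\ref{sec:examples} contains the counterexamples and Section~\ref{sec:conclusion} concludes. Proofs are collected in Appendix~\ref{sec:proofs}; the whole proof of the main theorem is in Sections~\ref{pf:lmc}--\ref{pf:main}.

\paragraph{Notations.}
\begin{itemize}
\item We write $\|\cdot\|$ for the Euclidean norm and its operator norm, and $\|X\|_{2}:=(\E\|X\|^{2})^{1/2}$.
\item $\W(\mu,\nu)$ is the minimum of $\|X-Y\|_{2}$ over all couplings of $X\sim\mu$ and $Y\sim\nu$.
\item The subscripts $\min$ and $\max$ denote the smallest and largest regime values.
\end{itemize}

\section{Regime-Switching Langevin Monte Carlo Algorithm}\label{sec:lmc}

Let $\Q=(q_{ij})$ be a generator on the positive numbers $\bar\beta_{1},\ldots,\bar\beta_{N}$. As in \cite{WWZ25}, we always take $\eta\max_{i}|q_{ii}|\le1$, so that $\PP:=I+\eta\Q$ is a stochastic matrix. Let $(\beta_{k})$ be a Markov chain with transition matrix $\PP$ and any initial law. RS-LMC is the recursion
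\begin{equation}\label{eq:lmc}
x_{k+1}=x_{k}-h_{k}\nabla f(x_{k})+\sqrt{2h_{k}}\,\xi_{k}
\end{equation}
with $h_{k}=\eta\beta_{k}$ and i.i.d.\ $\xi_{k}\sim\mathcal{N}(0,I_{d})$. The regimes, the noise and $x_{0}$ are independent, and $\|x_{0}\|_{2}<\infty$.

\subsection{Assumptions}

The following two conditions, taken from \cite{WWZ25}, are in force throughout.

\begin{assumption}[Potential]
$f\in C^{2}(\mathbb{R}^{d})$ and $mI_{d}\preceq\nabla^{2}f\preceq MI_{d}$, where $0<m<M$.
\end{assumption}

\begin{assumption}[Regimes]
$\Q$ is irreducible. Its stationary law is denoted by $\psi$.
\end{assumption}

Integrating the Hessian along a segment gives
\begin{equation}\label{eq:H}
\nabla f(x)-\nabla f(y)=H(x-y)\quad\text{for a symmetric $H=H(x,y)$ with spectrum in $[m,M]$}.
\end{equation}
The Perron--Frobenius theorem says that the spectral radius of a nonnegative irreducible matrix is a simple eigenvalue with a positive eigenvector. For $c>0$, apply it to $\Q-c\Lambda$ plus a large multiple of $I$. We obtain a function $u$ on the regimes with
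\begin{equation}\label{eq:perron}
(\Q-c\Lambda)u=-\alpha u,\qquad\min u=1,\qquad\alpha:=-\max_{i}\operatorname{Re}\lambda_{i}(\Q-c\Lambda).
\end{equation}
We set $R:=\E\,u(\beta_{0})\ge1$. Neither $\alpha$ nor $R$ depends on $\eta$, $K$ or $d$. Multiplying \eqref{eq:perron} on the left by $\psi$ shows that $\alpha$ is a weighted average of the numbers $c\bar\beta_{i}$, so $0<\alpha\le c\beta_{\max}$.

\subsection{Convergence Analysis}

We begin with a fixed sequence of stepsizes.

\begin{proposition}[Error Bound for a Fixed Schedule]\label{prop:lmc}
If the $h_{k}$ in \eqref{eq:lmc} are deterministic and $0<h_{k}\le\bar h\le\frac{2}{m+M}$, then
\[
\W(\nu_{K},\pi)\le e^{-m\sum_{k<K}h_{k}}\,\W(\nu_{0},\pi)+\frac{\sqrt2M}{3m}\sqrt{d\bar h}.
\]
\end{proposition}

The schedule enters only through an exponential, whose expectation we bound next.

\begin{lemma}[Averaging over the Regimes]\label{lem:chain}
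For every $c>0$ and $K\ge0$,
\begin{equation}\label{eq:chain}
\E\,e^{-c\eta\sum_{k<K}\beta_{k}}\le Re^{-\alpha\eta K}.
\end{equation}
If $c\eta\beta_{\max}\le1$, the left-hand side is also at most $(1-\alpha\eta/2)^{K}$ in each of these cases:
\begin{itemize}
\item[\rm(i)] $K\ge4\log R/(\alpha\eta)$;
\item[\rm(ii)] $\Q$ is reversible and $\beta_{0}\sim\psi$.
\end{itemize}
\end{lemma}

Together, the two statements give the main theorem.

\begin{theorem}[Non-Asymptotic Error Bound for RS-LMC]\label{thm:main}
Let $\eta\le\frac{2}{\beta_{\max}(m+M)}$, and define $\alpha$ and $R$ with $c=m$. For every $K\ge0$,
\begin{equation}\label{eq:main}
\W(\nu_{K},\pi)\le\sqrt{R}\,e^{-\alpha\eta K/2}\,\W(\nu_{0},\pi)+\frac{\sqrt2M}{3m}\sqrt{d\beta_{\max}\eta}.
\end{equation}
In cases {\rm(i)} and {\rm(ii)}, the factor $\sqrt{R}\,e^{-\alpha\eta K/2}$ may be replaced by $(1-\alpha\eta/2)^{K/2}$. If in addition $\alpha\le49(\beta_{\max}/\beta_{\min})^{2}$, then \eqref{eq:printed} holds exactly as written.
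\end{theorem}

The last condition is a choice of units. Replacing $(\Lambda,\Q,\eta)$ by $(s\Lambda,s\Q,\eta/s)$ multiplies $\alpha$ by $s$, but changes neither the algorithm nor \eqref{eq:main}. Making each term of \eqref{eq:main} at most $\epsilon/2$ gives the number of iterations.

\begin{corollary}[Iteration Complexity for RS-LMC]
In the setting of Theorem~\ref{thm:main}, $\W(\nu_{K},\pi)\le\epsilon$ as soon as
\[
\eta\le\frac{9m^{2}\epsilon^{2}}{8M^{2}d\beta_{\max}}
\qquad\text{and}\qquad
K\ge\frac{2}{\alpha\eta}\log\frac{2\sqrt{R}\,\W(\nu_{0},\pi)}{\epsilon}.
\]
Hence $\mathcal{O}(\epsilon^{-2}\log(1/\epsilon))$ iterations suffice.
\end{corollary}

This is the order stated in \cite[Corollary~7]{WWZ25}, and it holds for every irreducible chain and every initial regime.
\begin{enumerate}
\item \textbf{Dependence on $d$ and $f$.} The bias in \eqref{eq:main} is smaller than the bias $\sqrt{C\eta}$ of \cite[Proposition~5]{WWZ25} by the factor $4.95\,\beta_{\max}/\beta_{\min}$.
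\item \textbf{Dependence on the regimes.} The constant $R$ affects the complexity only inside the logarithm. A constant of the same kind appears in the proof of \cite[Proposition~5]{WWZ25}, but not in its statement.
\end{enumerate}

\section{Regime-Switching Kinetic Langevin Monte Carlo Algorithms}\label{sec:klmc}

For a friction $\gamma>0$, let $\phi_{0}(t):=e^{-\gamma t}$ and $\phi_{j+1}(t):=\int_{0}^{t}\phi_{j}(s)\,ds$. Note that $\phi_{0}+\gamma\phi_{1}=1$. The KLMC step with stepsize $h=h_{k}$ and friction $\gamma=\gamma_{k}$ is
\begin{equation}\label{eq:klmc}
\begin{aligned}
x_{k+1}&=x_{k}+\phi_{1}(h)v_{k}-\phi_{2}(h)\nabla f(x_{k})+\sqrt{2\gamma}\int_{0}^{h}\phi_{1}(h-t)\,dB_{t},\\
v_{k+1}&=\phi_{0}(h)v_{k}-\phi_{1}(h)\nabla f(x_{k})+\sqrt{2\gamma}\int_{0}^{h}\phi_{0}(h-t)\,dB_{t},
\end{aligned}
\end{equation}
with a fresh Brownian motion $B$ at each step. The algorithm RS-KLMC takes $(h_{k},\gamma_{k})=(\eta\beta_{k},\gamma)$. Its frictional variant FRS-KLMC takes $h_{k}=\eta$ and lets $(\gamma_{k})$ be the regime chain. We still write $\nu_{k}$ for the law of $x_{k}$.

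\subsection{Assumptions}

In this section we add one condition.

\begin{assumption}[Friction and Initial Velocity]\label{as:kinetic}
All frictions lie in $[\gamma_{\min},\gamma_{\max}]$, where $\gamma_{\min}\ge\sqrt{m+M}$. The velocity $v_{0}\sim\mathcal{N}(0,I_{d})$ is independent of $x_{0}$, the regimes and the noise.
\end{assumption}

The statement of \cite[Theorem~12]{WWZ25} omits these hypotheses, but its proof relies on them through \cite{DRD20}. With no lower bound on the friction, that theorem fails (Section~\ref{sec:ex:kinetic}).

\subsection{Convergence Analysis}

Once more we fix the schedule first.

\begin{proposition}[Kinetic Error Bound for a Fixed Schedule]\label{prop:klmc}
If the $(h_{k},\gamma_{k})$ are deterministic and $0<h_{k}\le\bar h\le\frac{m}{4\gamma_{\max}M}$, then
\[
\W(\nu_{K},\pi)\le\sqrt2\exp\Big(-\frac{m}{2\gamma_{\max}}\sum_{k<K}h_{k}\Big)\W(\nu_{0},\pi)+\frac{2M\gamma_{\max}}{m\gamma_{\min}}\sqrt{d}\,\bar h.
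\]
\end{proposition}

Averaging over the regimes covers both algorithms.

\begin{theorem}[Non-Asymptotic Error Bounds for RS-KLMC and FRS-KLMC]\label{thm:kinetic}
\leavevmode
\begin{itemize}
\item[\rm(a)] For RS-KLMC with $\eta\le\frac{m}{4\beta_{\max}\gamma M}$, define $\alpha$ and $R$ with $c=m/\gamma$. Then
\[
\W(\nu_{K},\pi)\le\sqrt{2R}\,e^{-\alpha\eta K/2}\,\W(\nu_{0},\pi)+\frac{2M}{m}\sqrt{d}\,\beta_{\max}\eta.
\]
In cases {\rm(i)} and {\rm(ii)}, the factor $\sqrt{2R}\,e^{-\alpha\eta K/2}$ may be replaced by $\sqrt2(1-\alpha\eta/2)^{K/2}$.
\item[\rm(b)] For FRS-KLMC with $\eta\le\frac{m}{4\gamma_{\max}M}$,
\[
\W(\nu_{K},\pi)\le\sqrt2\,e^{-m\eta K/(2\gamma_{\max})}\,\W(\nu_{0},\pi)+\frac{2M\gamma_{\max}}{m\gamma_{\min}}\sqrt{d}\,\eta.
\]
\end{itemize}
\end{theorem}

Both biases are linear in $\eta$, so we may take $\eta$ proportional to $\epsilon/\sqrt d$.

\begin{corollary}[Iteration Complexity for RS-KLMC and FRS-KLMC]
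Each of the two algorithms reaches $\W(\nu_{K},\pi)\le\epsilon$ in $\mathcal{O}(\epsilon^{-1}\log(1/\epsilon))$ iterations.
\end{corollary}

These bounds compare with the earlier ones as follows.
\begin{enumerate}
\item \textbf{RS-KLMC.} The proof of \cite[Theorem~12]{WWZ25} arrives at the bias $6M\sqrt d\,\beta_{\max}^{2}\eta/(m\beta_{\min})$, which is at least three times ours. The statement divides this by $\gamma$. In cases (i) and (ii), part (a) implies the inequality as stated if $\gamma\le3\beta_{\max}/\beta_{\min}$. For large $\gamma$ it can fail.
\item \textbf{FRS-KLMC.} Part (b) is weaker than \cite[Theorem~17]{WWZ25}. That theorem asserts a bias $\mathcal{O}(\eta^{2})$ and the factor $\sqrt2(1-\alpha\eta/2)^{K/2}$, with $\alpha$ computed from $\Q-2m\,\mathrm{diag}(1/\bar\gamma_{i})$, where the $\bar\gamma_{i}$ are the friction regimes. Both assertions are false, and the order $\eta$ in (b) cannot be improved.
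\end{enumerate}

\section{Counterexamples}\label{sec:examples}

These examples justify the corrections and are not used in the proofs. In all of them $d=1$, $f(x)=mx^{2}/2$ and $M=2m$, with $m=1$ unless stated otherwise. Note that $\W(\nu_{K},\pi)\ge|\E x_{K}|$.

\subsection{The Overdamped Algorithm}

\paragraph{The factor $1/\alpha$.}
Take $N=1$, $\bar\beta_{1}=s$, $\eta=1/(2s)$ and $\nu_{0}=\pi$. Then \eqref{eq:printed:step} holds, and $\nu_{1}=\mathcal{N}(0,5/4)$ for every $s$. The right-hand side of \eqref{eq:printed} equals $3.3\sqrt{2/s}$, so \eqref{eq:printed} fails for large $s$.

\paragraph{The prefactor.}
Let $\Q$ move around a directed cycle of $4n$ states at rate one, with $\beta_{0}\sim\psi$ uniform. Choose distinct values $\bar\beta_{i}\in(0,1/n]$ for $i\le2n$ and $\bar\beta_{i}\in[3,4]$ for $i>2n$. By Gershgorin's theorem, $\eta=1/12$ satisfies \eqref{eq:printed:step}. Multiplying the equations \eqref{eq:perron} around the cycle gives $\prod_{i}(1+\bar\beta_{i}-\alpha)=1$. Hence $\alpha>1/2$, since otherwise this product is at least $(7/4)^{2n}$. Thus $(1-\alpha\eta/2)^{n/2}\to0$ as $n\to\infty$.

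With probability $1/4$ the chain starts in the first $n$ states, and then it spends its first $n$ steps in the first $2n$ states. For $x_{0}=z>0$ this gives
\[
\E x_{n}=z\,\E\prod_{k<n}(1-\eta\beta_{k})\ge\frac z4\Big(1-\frac1{12n}\Big)^{n}\ge\frac z5,
\qquad\text{while}\qquad\W(\nu_{0},\pi)=\sqrt{z^{2}+1}.
\]
Let $z\to\infty$ with $n$ large and fixed. We see that \eqref{eq:printed} fails even for stationary regimes, and even if its first term is multiplied by an absolute constant.

\subsection{The Kinetic Algorithms}\label{sec:ex:kinetic}

\paragraph{The bias.}
Take a single regime, $h=\eta$, $m\ge1$ and $\gamma=2\sqrt m$. For small $\eta$, \eqref{eq:klmc} is a linear Gaussian recursion, which contracts by \eqref{eq:contract}. Let $\sigma_{xx},\sigma_{xv},\sigma_{vv}$ be the second moments of its centered Gaussian limit. By \eqref{eq:phase}, $m\sigma_{xx}\to1$ and $\sigma_{vv}\to1$ as $\eta\to0$. Stationarity of $\E x^{2}$ gives
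\[
(2+o(1))\,\eta\,\sigma_{xv}=\eta^{2}(m\sigma_{xx}-\sigma_{vv})+\mathcal{O}(\eta^{3}),
\]
so $\sigma_{xv}=o(\eta)$. In one step, $v+\gamma x$ changes by $-\eta mx+\sqrt{2\gamma}B_{\eta}$. Stationarity of its second moment gives $(2\gamma-m\eta)m\sigma_{xx}=2\gamma-2m\sigma_{xv}$. Therefore
\[
\lim_{K\to\infty}\W(\nu_{K},\pi)=\big|\sqrt{\sigma_{xx}}-m^{-1/2}\big|=\eta/8+o(\eta).
\]
This contradicts the bias $\mathcal{O}(\eta^{2})$ in \cite[Theorem~17]{WWZ25}. For large $m$ it also contradicts the bias printed in \cite[Theorem~12]{WWZ25}, which here equals $6\eta/\sqrt m$.

\paragraph{The rates.}
Let $h=\eta$ and $x_{0}=z$, and let the frictions be i.i.d.\ with mean $\bar\gamma$. As $\eta\to0$ and $K\eta\to t$, taking expectations in \eqref{eq:klmc} gives $\E x_{K}\to zy(t)$, where $y''+\bar\gamma y'+y=0$, $y(0)=1$ and $y'(0)=0$. We then let $z\to\infty$.

For constant friction $1/2$, \cite[Theorem~12]{WWZ25} would give $|y(t)|\le2e^{-t/2}$, whereas $y$ oscillates with amplitude of order $e^{-t/4}$. For frictions uniform on $\{2,38\}$, which corresponds to $q_{12}=q_{21}=1/(2\eta)$, the rate $\alpha$ of \cite[Theorem~17]{WWZ25} tends to $10/19$. That theorem would give $|y(t)|\le\sqrt2e^{-t/8}$, whereas $y$ decays at the rate $10-\sqrt{99}<1/8$.

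\section{Conclusion}\label{sec:conclusion}

The convergence guarantee for RS-LMC reduces to a Taylor expansion and a supermartingale. This argument keeps the spectral rate and the complexity of \cite{WWZ25}, lowers the bias, and supplies the correct prefactor. For the kinetic algorithms, one $2\times2$ matrix estimate is needed in addition. We have not determined the best convergence rate under switching friction.

\appendix

\section{Technical Proofs}\label{sec:proofs}

\subsection{Proof of Proposition~\ref{prop:lmc}}\label{pf:lmc}

\begin{proof}
Put $e_{k}:=\W(\nu_{k},\pi)$ and $D:=\frac{\sqrt2M}{3m}\sqrt{d\bar h}$. Couple $X_{0}\sim\pi$ optimally with $x_{k}$, independently of $\xi_{k}$, and solve the ordinary differential equation
\[
\dot X_{t}=V_{t},\qquad\dot V_{t}=-\nabla f(X_{t}),\qquad V_{0}=\xi_{k}.
\]
The vector field is $C^{1}$, Lipschitz and divergence-free, so its flow preserves volume (Liouville's theorem). The flow also conserves $f(x)+\|v\|^{2}/2$. Hence $(X_{t},V_{t})\sim\pi\otimes\mathcal{N}(0,I_{d})$ for all $t$, and $G_{t}:=\nabla f(X_{t})-\nabla f(X_{0})$ satisfies
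\begin{equation}\label{eq:G}
\|G_{t}\|_{2}\le M\int_{0}^{t}\|V_{s}\|_{2}\,ds=M\sqrt d\,t.
\end{equation}
Taylor's formula at time $\tau:=\sqrt{2h_{k}}$ reads
\[
X_{\tau}=X_{0}-h_{k}\nabla f(X_{0})+\sqrt{2h_{k}}\,\xi_{k}-\int_{0}^{\tau}(\tau-t)G_{t}\,dt.
\]
Subtracting it from \eqref{eq:lmc} and using \eqref{eq:H}, we get
\[
x_{k+1}-X_{\tau}=(I_{d}-h_{k}H)(x_{k}-X_{0})+\int_{0}^{\tau}(\tau-t)G_{t}\,dt.
\]
Since $h_{k}\le2/(m+M)$, we have $\|I_{d}-h_{k}H\|\le1-mh_{k}$. As $X_{\tau}\sim\pi$, it follows that
\[
e_{k+1}\le(1-mh_{k})e_{k}+M\sqrt d\,\tau^{3}/6\le(1-mh_{k})e_{k}+mh_{k}D.
\]
Equivalently, $e_{k+1}-D\le(1-mh_{k})(e_{k}-D)$. Therefore
\[
e_{K}-D\le e_{0}\prod_{k<K}(1-mh_{k})\le e_{0}\exp\Big(-m\sum_{k<K}h_{k}\Big).\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:chain}}

\begin{proof}
Put $a:=\alpha\eta$ and $s_{i}:=c\eta\bar\beta_{i}$. By \eqref{eq:perron},
\begin{equation}\label{eq:super}
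(\PP u)_{i}=(1+s_{i}-a)u_{i}\le e^{s_{i}-a}u_{i}.
\end{equation}
So $\exp\big(ak-c\eta\sum_{j<k}\beta_{j}\big)u(\beta_{k})$ is a supermartingale with initial mean $R$. Since $u\ge1$, this proves \eqref{eq:chain}.

For the two refinements, $a$ and all $s_{i}$ lie in $[0,1]$. On this interval $e^{-x}\le e^{-3x/4}\le1-x/2$, by convexity. In case (i), we get $Re^{-aK}\le e^{-3aK/4}\le(1-a/2)^{K}$.

In case (ii), let $S:=\mathrm{diag}(s_{i})$. By \eqref{eq:super}, the nonnegative matrix $e^{-S}\PP$ has operator norm at most $e^{-a}$ for the norm $\max_{i}|g_{i}|/u_{i}$. Its spectral radius is therefore at most $e^{-a}$. The similar matrix $T:=e^{-S/2}\PP e^{-S/2}$ is self-adjoint on $L^{2}(\psi)$, so its norm there is at most $e^{-a}$. With $g:=e^{-S/2}\mathbf 1$ and $K\ge1$,
\[
\E\,e^{-c\eta\sum_{k<K}\beta_{k}}=\langle g,T^{K-1}g\rangle_{\psi}\le e^{-a(K-1)}\sum_{i}\psi_{i}e^{-s_{i}}\le\Big(1-\frac a2\Big)^{K-1}\Big(1-\frac12\sum_{i}\psi_{i}s_{i}\Big).
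\]
Finally, $-a$ is the top eigenvalue of the self-adjoint matrix $\eta\Q-S$. Testing it on $\mathbf 1$ gives $\sum_{i}\psi_{i}s_{i}\ge a$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{pf:main}

\begin{proof}
Let $\nu_{\beta,K}$ be the law of $x_{K}$ given $\beta_{0},\ldots,\beta_{K-1}$. Mixing optimal couplings over these finitely many paths shows that
\begin{equation}\label{eq:mix}
\W(\nu_{K},\pi)\le\|\W(\nu_{\beta,K},\pi)\|_{2}.
\end{equation}
Apply Proposition~\ref{prop:lmc} to each path, with $\bar h=\eta\beta_{\max}$ and $D$ as in Section~\ref{pf:lmc}. Minkowski's inequality and $e^{-2x}\le e^{-x}$ for $x\ge0$ give
\[
\W(\nu_{K},\pi)\le\Big(\E\,e^{-m\eta\sum_{k<K}\beta_{k}}\Big)^{1/2}\W(\nu_{0},\pi)+D.
\]
Since $m\eta\beta_{\max}\le2m/(m+M)\le1$, Lemma~\ref{lem:chain} yields the first two assertions. The third follows from $D=\frac{\beta_{\min}}{4.95\,\beta_{\max}}\sqrt{C\eta}$ and $2\cdot4.95^{2}>49$.
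\end{proof}

\subsection{Proof of Proposition~\ref{prop:klmc}}

\begin{proof}
Because the schedule is fixed, the norm at step $k$ may depend on later frictions. Define backwards
\[
r_{K}:=1/\gamma_{\max},\qquad r_{k}:=\phi_{1}(h_{k})+\phi_{0}(h_{k})r_{k+1},
\]
where the $\phi_{j}$ use the friction $\gamma_{k}$. Each $r_{k}$ with $k<K$ is a convex combination of $1/\gamma_{k}$ and $r_{k+1}$, so all $r_{k}$ lie in $[1/\gamma_{\max},1/\gamma_{\min}]$. Set
\[
|(x,v)|_{k}^{2}:=\|x+r_{k}v\|^{2}+\|r_{k}v\|^{2}.
\]
Then $|(x,0)|_{k}=\|x\|$ and $\|x\|\le\sqrt2\,|(x,v)|_{k}$. Fix $k$ and write $h,\gamma,r,r',\phi_{j}$ for $h_{k},\gamma_{k},r_{k},r_{k+1},\phi_{j}(h_{k})$. Let $b:=r'\phi_{1}$ and $\delta:=mh/\gamma_{\max}$.

\paragraph{Step 1: Contraction.}
Apply \eqref{eq:klmc} with the same noise to two points. Let $(x,v)$ and $(x',v')$ be their differences before and after the step. We claim that
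\begin{equation}\label{eq:contract}
|(x',v')|_{k+1}\le(1-\delta/2)\,|(x,v)|_{k}.
\end{equation}
Put $y:=x+rv$ and $w:=rv$. By \eqref{eq:H} and $r=\phi_{1}+\phi_{0}r'$,
\[
x'+r'v'=y-(b+\phi_{2})H(y-w),\qquad r'v'=(1-\phi_{1}/r)w-bH(y-w).
\]
In an orthonormal eigenbasis of $H$, this map of $(y,w)$ splits into the blocks
\[
\begin{pmatrix}\frac12-(b+\phi_{2})\lambda&0\\0&\frac12-\phi_{1}/r+b\lambda\end{pmatrix}
+\begin{pmatrix}\frac12&b\lambda\\-b\lambda&\frac12\end{pmatrix}
+\begin{pmatrix}0&\phi_{2}\lambda\\0&0\end{pmatrix},\qquad\lambda\in[m,M].
\]
The stepsize condition gives $\gamma_{\max}h\le1/4$, so $7h/8\le\phi_{1}\le h$. Also $\phi_{2}\le h^{2}/2$. Together with $\gamma_{\min}^{2}\ge m+M$, these imply
\[
\frac{7\delta}{8m}\le b\le\frac{m}{4M^{2}},\qquad
\phi_{2}M\le\frac\delta8\le\frac1{32},\qquad
b(m+M)\le\frac{b}{rr'}=\frac{\phi_{1}}{r}\le\frac14.
\]
The entries of the first matrix therefore lie in $[0,\frac12-bm]$. The second has norm $(\frac14+b^{2}\lambda^{2})^{1/2}\le\frac12+b^{2}M^{2}\le\frac12+bm/4$. The third has norm at most $\delta/8$. The sum of the three norms is at most $1-\frac34\cdot\frac78\delta+\frac18\delta\le1-\delta/2$, which proves \eqref{eq:contract}.

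\paragraph{Step 2: Local Error.}
We use the classical fact that, for every $\gamma>0$, the diffusion
\[
dX_{t}=V_{t}\,dt,\qquad dV_{t}=-\gamma V_{t}\,dt-\nabla f(X_{t})\,dt+\sqrt{2\gamma}\,dB_{t}
\]
leaves $\pi\otimes\mathcal{N}(0,I_{d})$ invariant \cite[Chapter~6]{Pav14}. Started from this law, it satisfies \eqref{eq:G}. By variation of constants, the step \eqref{eq:klmc} from $(X_{0},V_{0})$ differs from $(X_{h},V_{h})$ by
\[
\Delta=\int_{0}^{h}\big(\phi_{1}(h-t)G_{t},\ \phi_{0}(h-t)G_{t}\big)\,dt.
\]
For all $s\ge0$, both $\phi_{1}(s)+r'\phi_{0}(s)$ and $r'\phi_{0}(s)$ lie in $[0,1/\gamma_{\min}]$. Hence
\[
\big(\E|\Delta|_{k+1}^{2}\big)^{1/2}\le\frac{M\sqrt d\,h^{2}}{\sqrt2\,\gamma_{\min}}\le\frac\delta2D',
\qquad D':=\frac{\sqrt2M\gamma_{\max}}{m\gamma_{\min}}\sqrt d\,\bar h.
\]

\paragraph{Step 3: Iteration.}
Couple $X_{0}\sim\pi$ optimally with $x_{0}$, independently of $V_{0}:=v_{0}$. During step $k$, run the diffusion for time $h_{k}$ with friction $\gamma_{k}$ and with the Brownian motion of the algorithm. It remains stationary. Let $e_{k}$ be the root mean square $|\cdot|_{k}$-distance between the two processes after $k$ steps. Steps 1 and 2 give $e_{k+1}-D'\le(1-\frac{mh_{k}}{2\gamma_{\max}})(e_{k}-D')$, and so
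\begin{equation}\label{eq:phase}
e_{K}\le\exp\Big(-\frac{m}{2\gamma_{\max}}\sum_{k<K}h_{k}\Big)e_{0}+D'.
\end{equation}
Since $e_{0}=\W(\nu_{0},\pi)$ and $\W(\nu_{K},\pi)\le\sqrt2\,e_{K}$, the proposition follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:kinetic}}

\begin{proof}
Apply Proposition~\ref{prop:klmc} to each regime path, then use \eqref{eq:mix} and Minkowski's inequality. For (a), take $\gamma_{\min}=\gamma_{\max}=\gamma$ and $\bar h=\eta\beta_{\max}$. Lemma~\ref{lem:chain} applies with $c=m/\gamma$, because $c\eta\beta_{\max}\le m^{2}/(4\gamma^{2}M)\le1$. For (b), take $\bar h=\eta$; the bound is then the same for every path.
\end{proof}

\end{document}
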